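\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cH}{\mathcal H}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\mFDR}{\mathrm{mFDR}}

\title{FDR control for the multilayer knockoff filter:\\
A short proof with a closed-form constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the multilayer knockoff filter, which selects variables and groups of variables at the same time. Katsevich and Sabatti (2019) showed that if the statistics in each layer have the sign-flip property, then the false discovery rate (FDR) of the ``+'' version of the filter is at most $1.93$ times its nominal level in every layer, whatever the dependence between layers. Their proof obtains this constant by computer, from a sum of numerical integrals indexed by $2^{20}$ random walk paths. Under the same assumptions, we give a self-contained proof that can be checked by hand and that yields the slightly smaller constant $4-3\log 2=1.9205\ldots$. It uses a classical cyclic shift argument, the symmetry between heads and tails, and the inequality $e^u\ge 1+u$. The same constant applies to the modified FDR of the version without the ``+'', with the offset in that error rate matched to the level at which the filter is run.
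\end{abstract}

\section{Introduction}

\subsection{A motivating example}

A genetic association study often ends with two lists: the variants found to influence a trait, and the genes that contain them. A small proportion of errors in the first list does not imply a small proportion in the second. The multilayer knockoff filter (MKF) of \citet{KS19} protects both lists. It computes knockoff statistics at each resolution, or \emph{layer}, and chooses the thresholds for all layers jointly.

The threshold for genes then depends on the statistics for variants in a way that is hard to describe. Katsevich and Sabatti deal with this by allowing for the least favorable threshold, which leads to a question about a fair coin. If the coin is tossed forever, how large is
\begin{equation}
\E\left[\sup_{k\ge0}\frac{\text{number of heads in the first $k$ tosses}}{1+\text{number of tails in the first $k$ tosses}}\right]?
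\label{coin}
\end{equation}
Their main theorem rests on the answer ``at most $1.93$,'' and nearly all the work in its proof goes into this number.

\subsection{Technical challenges}

\paragraph{Overshooting a boundary}
The supremum in (\ref{coin}) exceeds $x$ when a random walk crosses a line determined by $x$. An exponential martingale bounds the probability of a crossing, but ignores the distance by which the walk jumps over the line. Integrating that bound numerically gives only $2.1$. To reach $1.93$, \citet{KS19} condition on the first $20$ tosses and bound the contribution of each outcome by a numerical integral. The total is $1.922$.

\paragraph{An irregular distribution}
One would rather use the exact law of the supremum. For the analogous problem with exponential variables, that law is explicit and has mean $\pi^2/6$ \citep{CP19}. For coin tosses, the distribution function jumps at every rational number above $1$; see \citet{S08} for the closely related maximal average of Bernoulli trials. Fluctuation theory expresses its \emph{logarithm} as a series, but this does not directly give the mean.

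\subsection{Our contribution}

We observe that one weighted integral of this logarithm can be evaluated exactly, by exchanging heads and tails. A tangent line inequality turns that integral into the bound $4-3\log2$ for (\ref{coin}). This proves the theorem of Katsevich and Sabatti with no enumeration of paths and no numerical integration. The reduction to coin tossing is theirs, and the series for the logarithm is classical. We prove both here, so that the argument can be read on its own.

Section \ref{sec:setup} fixes notation. Section \ref{sec:mkf} recalls the procedure, states the theorem, and reduces it to the coin tossing bound, which is proved in Appendix \ref{app:bound}. Appendix \ref{app:offset} contains an example about the definition of the modified FDR and is not part of the proof.

\section{Problem setup and background}\label{sec:setup}

\subsection{Multilayer error rates}

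The variables are indexed by $[N]=\{1,\dots,N\}$, and a fixed set $\cH_0\subset[N]$ of them is null. Each layer $m\in[M]$ is a partition of $[N]$ into groups $\mathcal A_g^m$, $g\in[G_m]$. We write $g(j,m)$ for the group containing variable $j$, and $\cH_0^m=\{g:\mathcal A_g^m\subset\cH_0\}$ for the null groups. A selection $\cS\subset[N]$ discovers the groups $\cS_m=\{g(j,m):j\in\cS\}$, of which $V_m=|\cS_m\cap\cH_0^m|$ are null. With $0/0=0$, the FDR in layer $m$ and the modified FDR associated with a level $\alpha>0$ are
\[
\FDR_m=\E\left[\frac{V_m}{|\cS_m|}\right],
\qquad
\mFDR_m(\alpha)=\E\left[\frac{V_m}{|\cS_m|+\alpha^{-1}}\right].
\]

\subsection{Background}

\paragraph{Knockoff statistics}
Layer $m$ comes with real random variables $\bm W^m=(W_g^m)_{g\in[G_m]}$, where a large positive $W_g^m$ is evidence that group $g$ matters. The vector $\bm W^m$ has the \emph{sign-flip property} if, given the magnitudes $|\bm W^m|$, the signs of its nonzero null entries are independent and uniform on $\{+,-\}$. Such statistics are constructed by \citet{BC15}, \citet{DB16}, \citet{CFJL18} and \citet{KS19}. We use nothing about them beyond this property.

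\paragraph{Ladder epochs}
The probability that a random walk never becomes positive is determined by the probabilities that it is positive at each fixed time. The formula goes back to \citet{SA54} and \citet{S56}. It appears below as Lemma \ref{lem:cyclic}, with the proof by cyclic shifts from \citet[Sections XII.6--7]{F71}.

\section{Multilayer knockoff filter}\label{sec:mkf}

\subsection{The procedure}

Fix target levels $q_1,\dots,q_M>0$ and a multiplier $c>0$. For $\bm t\in[0,\infty)^M$, put
\[
\cS(\bm t)=\{j:W^m_{g(j,m)}\ge t_m\text{ for every }m\}.
\]
Call $\bm t$ \emph{admissible} if
\begin{equation}
c\,\bigl(\delta+|\{g:W_g^m\le-t_m\}|\bigr)\le q_m|\cS_m(\bm t)|
\quad\text{for every }m.
\label{admissible}
\end{equation}
Here $\delta=1$ for the procedure MKF$(c)+$ and $\delta=0$ for MKF$(c)$. Like the p-filter of \citet{BR17}, each procedure takes the most liberal admissible vector $\bm t^*$ and reports $\cS(\bm t^*)$. If no vector is admissible, it reports nothing. Our proof applies to any rule that reports either the empty set or $\cS(\bm t^*)$ for some admissible $\bm t^*$.

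\subsection{Theoretical guarantees}

Let $\kappa=4-3\log2$. Since $\log2>0.69$, we have $\kappa<1.93$. The following is Theorem 1 of \citet{KS19}, with $\kappa$ in place of $1.93$ and with the offset in the modified FDR made explicit.

\begin{theorem}\label{thm:main}
Assume that each $\bm W^m$ has the sign-flip property; the dependence between layers is arbitrary. For every $c>0$ and every layer $m$,
\begin{align*}
\FDR_m&\le\frac{\kappa}{c}\,q_m &&\text{for MKF$(c)+$},\\
\mFDR_m(q_m/c)&\le\frac{\kappa}{c}\,q_m &&\text{for MKF$(c)$}.
\end{align*}
For $c\ge\kappa$, and in particular for $c=1.93$, these error rates are at most $q_m$ in all layers.
\end{theorem}

\begin{remark}\label{rem:offset}
\citet{KS19} write out the modified FDR only for the single-layer filter without a multiplier, where the offset is the reciprocal of the level. By (\ref{admissible}), MKF$(c)$ is MKF$(1)$ run at the levels $q_m/c$, so the corresponding offset is $c/q_m$, as above. For the offset $1/q_m$, comparing denominators in Theorem \ref{thm:main} gives $\mFDR_m(q_m)\le\kappa q_m/\min(c,1)$, which is the same bound when $c\le1$. The theorem cannot be read with that offset for all $c$: Appendix \ref{app:offset} shows that $\mFDR_m(q_m)\le1.93\,q_m/c$ can fail for every $c\ge1.93$.
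\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $m$, and for $t\ge0$ let
\[
V^+(t)=|\{g\in\cH_0^m:W_g^m\ge t\}|,\qquad
V^-(t)=|\{g\in\cH_0^m:W_g^m\le-t\}|.
\]
List the signs of the nonzero null statistics in order of decreasing magnitude, breaking ties by index, and continue the list forever with independent fair signs. By the sign-flip property, the result is an i.i.d.\ sequence of fair signs. Let $T_n$ be the number of pluses before the $n$th minus, and set
\begin{equation}
R=\max\Bigl(1,\ \sup_{n\ge1}\frac{T_n}{n}\Bigr).
\label{R}
\end{equation}
For $t>0$, the nulls of magnitude at least $t$ form an initial segment of the list. This segment ends before minus number $1+V^-(t)$, so $V^+(t)\le T_{1+V^-(t)}$ and hence
\begin{equation}
V^+(t)\le R\,\bigl(1+V^-(t)\bigr).
\label{pathwise}
\end{equation}
At $t=0$, any null statistics equal to zero add the same amount to $V^+$ and $V^-$. As $R\ge1$, (\ref{pathwise}) holds there too.

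Every group in $\cS_m(\bm t^*)$ has $W_g^m\ge t_m^*$. Therefore (\ref{pathwise}) and (\ref{admissible}) give
\[
V_m\le V^+(t_m^*)\le R\,\bigl(1+V^-(t_m^*)\bigr)
\le R\,\frac{q_m}{c}\Bigl(|\cS_m|+(1-\delta)\frac{c}{q_m}\Bigr).
\]
The resulting bound on $V_m$ also holds when nothing is selected. Divide by the last factor and take expectations. For $\delta=1$ we get $\FDR_m\le\E[R]\,q_m/c$, and for $\delta=0$ we get $\mFDR_m(q_m/c)\le\E[R]\,q_m/c$. Finally, $\E[R]\le\kappa$ by Lemma \ref{lem:bound} in Appendix \ref{app:bound}.
\end{proof}

\subsection{Relations with other methods}

\paragraph{Martingale bounds}
The exponential martingale argument of \citet{KS19} was developed by \citet{KR20} into simultaneous confidence bounds on the false discovery proportion. \citet{LBSR26} integrate tail bounds of this type to obtain FDR inflation factors for competition-based tests. These arguments cover many settings beyond fair signs. Ours uses the symmetry of a fair coin, and starts from an exact formula for the crossing probability, so there is no overshoot to correct. In a different direction, \citet{GS23} avoid the inflation factor by changing the procedure to one based on e-values.

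\paragraph{The origin of the constant}
Let $F$ be the distribution function of $R$. We bound $1-F(x)$ by an affine function of $\log F(x)$, using the tangent that is exact when $F(x)=w(x)=1-x^{-2}$. This choice is made because the primitive $x+1/x-2$ of $w$ is unchanged by $x\mapsto1/x$, the map that exchanges heads and tails. The tangent bound is the only inequality between $\E[R]$ and $\kappa$. We do not claim that $\kappa$ is the best possible constant.

\section{Conclusions}

Under the sign-flip property, the guarantee for the multilayer knockoff filter follows from the pathwise bound (\ref{pathwise}), two exact identities for coin tossing, and one use of convexity. The numerical gain over $1.93$ is too small to matter in applications. The benefit is that the only numerical fact a reader has to check is $\log2>0.69$.

\appendix

\section{The coin tossing bound}\label{app:bound}

Let $T_n$ be the number of pluses before the $n$th minus in a sequence of independent fair signs. The increments of $T_n$ are i.i.d.\ geometric variables with mean $1$ and variance $2$, and
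\begin{equation}
\Prob[T_n=k]=\binom{n+k-1}{k}2^{-n-k},\qquad k\ge0.
\label{negbin}
\end{equation}

\begin{lemma}\label{lem:bound}
The variable $R$ in (\ref{R}) satisfies $\E[R]\le4-3\log2$.
\end{lemma}

We deduce this from two identities, which are proved afterwards. For $x>1$, define
\[
\Lambda(x)=\sum_{n\ge1}\frac1n\,\Prob[T_n>nx],\qquad w(x)=1-\frac1{x^2}.
\]

\begin{lemma}[Sparre Andersen, Spitzer]\label{lem:cyclic}
For every $x>1$, we have $\Prob[R>x]=1-e^{-\Lambda(x)}$.
\end{lemma}

\begin{lemma}\label{lem:integral}
We have $\displaystyle\int_1^\infty w(x)\Lambda(x)\,dx=\log2$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:bound}]
Taking $u=-\Lambda-\log w$ in $e^u\ge1+u$ and multiplying by $w$ gives
\begin{equation}
1-e^{-\Lambda}\le(1-w)+w\log w+w\Lambda.
\label{tangent}
\end{equation}
The first term on the right has integral $1$ over $(1,\infty)$. For the second, integrate by parts with the primitive $(x-1)^2/x$ of $w$. Both boundary terms vanish, and $w'/w=2/(x(x^2-1))$, so
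\[
\int_1^\infty w\log w\,dx
=-\int_1^\infty\frac{2(x-1)}{x^2(x+1)}\,dx
=\int_1^\infty\Bigl(\frac2{x^2}-\frac4{x(x+1)}\Bigr)dx
=2-4\log2.
\]
Now Lemma \ref{lem:cyclic}, (\ref{tangent}) and Lemma \ref{lem:integral} yield
\[
\E[R]=1+\int_1^\infty\Prob[R>x]\,dx
\le1+1+(2-4\log2)+\log2=4-3\log2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cyclic}]
Consider the random walk $Z_n=T_n-nx$, with $Z_0=0$. Call $n\ge1$ a \emph{ladder epoch} if $Z_n>Z_k$ for all $0\le k<n$, and let $E_{n,r}$ be the event that $n$ is the $r$th ladder epoch. A ladder epoch exists with probability $p=\Prob[R>x]$. The walk starts afresh at each one, so $\sum_n\Prob[E_{n,r}]=p^r$. It is enough to show that
\begin{equation}
\frac1n\,\Prob[Z_n>0]=\sum_{r\ge1}\frac1r\,\Prob[E_{n,r}],
\label{cycle}
\end{equation}
since summing over $n$ then gives $\Lambda(x)=\sum_{r}p^r/r=-\log(1-p)$.

Fix the first $n$ increments $y_1,\dots,y_n$ of the walk. If $Z_n\le0$, no cyclic shift of them has $n$ as a ladder epoch. Suppose that $Z_n>0$. Extend $(y_j)$ periodically to $j\in\mathbb Z$, and define $s_j$ by $s_0=0$ and $s_j-s_{j-1}=y_j$, so that $s_{j+n}=s_j+Z_n$. Call $j$ a \emph{record} if $s_j>s_i$ for all $i<j$. The set of records is $n$-periodic, and it contains the least $j$ with $s_j>0$. Let $\rho\ge1$ be the number of records per period.

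Because $s_{i-n}<s_i$, an index is a record as soon as its sum exceeds the $n$ preceding sums. Thus the shift $(y_{j+1},\dots,y_{j+n})$ has $n$ as a ladder epoch exactly when $j+n$, or equivalently $j$, is a record. In that case $s_j$ exceeds all earlier sums, so the ladder epochs of the shift are the $k\in[n]$ for which $j+k$ is a record. There are $\rho$ such $k$.

Hence $n$ is a ladder epoch for exactly $\rho$ of the $n$ shifts, and in each of these it is the $\rho$th. Whatever the sign of $Z_n$, the values of $\sum_r r^{-1}I(E_{n,r})$ at the $n$ shifts therefore add up to $I(Z_n>0)$. All shifts have the same distribution, so taking expectations gives (\ref{cycle}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:integral}]
By (\ref{negbin}), the weights
\[
\nu(k,n)=\frac1n\,\Prob[T_n=k]=\frac{(n+k-1)!}{n!\,k!}\,2^{-n-k},\qquad k,n\ge1,
\]
are symmetric in $k$ and $n$. Also, $\int_1^y w(x)\,dx=(y-1)+(1/y-1)$. Integrating the nonnegative series for $w\Lambda$ term by term, and then exchanging $k$ and $n$ in the second summand, we get
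\[
\int_1^\infty w\Lambda\,dx
=\sum_{k>n\ge1}\nu(k,n)\Bigl[\Bigl(\frac kn-1\Bigr)+\Bigl(\frac nk-1\Bigr)\Bigr]
=\sum_{n\ge1}\sum_{k\ge1}\nu(k,n)\Bigl(\frac kn-1\Bigr).
\]
The rearrangement is valid because the last series converges absolutely: the sum of the absolute values of its terms is at most $\sum_n n^{-1}\E|T_n/n-1|\le\sum_n\sqrt2\,n^{-3/2}$.

The inner sum is $n^{-1}\E[T_n/n-1]=0$ with the contribution of the event $\{T_n=0\}$ removed. That contribution is $-2^{-n}/n$. Therefore
\[
\int_1^\infty w\Lambda\,dx=\sum_{n\ge1}\frac{2^{-n}}{n}=\log2.\qedhere
\]
\end{proof}

\section{The offset in the modified FDR}\label{app:offset}

This example justifies the last sentence of Remark \ref{rem:offset}. Fix $c\ge1.93$ and integers $L\ge2$ and $K>\max(L+1,c)$. Take $L$ null variables, $K$ non-null variables, and two layers with $q_1=q_2=q=c/K$.

Layer 1 consists of singletons. The non-null statistics equal $L+1$. The null statistics have magnitudes $L,L-1,\dots,1$ and independent fair signs $\sigma_1,\dots,\sigma_L$. Layer 2 has two groups. The first contains all the nulls and one non-null, and its statistic is $2$. The second contains the other $K-1$ non-nulls, and its statistic is $2$ if $\sigma_1$ is a minus and $-1$ otherwise. Layer 2 has no null group, so both layers have the sign-flip property.

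Run MKF$(c)$. All $t_2\in[0,2]$ let the same groups pass, and $t_2=2$ satisfies the constraint (\ref{admissible}) for layer 2. The selection is thus given by the most liberal $t_1\le L+1$ with $KV^-(t_1)\le|\cS(t_1,2)|$, where $V^-$ refers to layer 1.
\begin{itemize}
\item If $\sigma_1$ is a plus, then $|\cS(t_1,2)|\le L+1<K$, and the constraint is $V^-(t_1)=0$. So $V_1$ is the length of the initial run of pluses.
\item If $\sigma_1$ is a minus, then $K\le|\cS(t_1,2)|\le K+L<2K$, and the constraint is $V^-(t_1)\le1$. So $V_1$ is the length of the run of pluses, possibly empty, that follows $\sigma_1$.
\end{itemize}
As $K\to\infty$ with $L$ fixed, $q|\cS|$ tends to $0$ in the first case and to $c$ in the second. Hence
\[
\frac{\mFDR_1(q)}{q}=\E\left[\frac{V_1}{1+q|\cS|}\right]
\longrightarrow\bigl(1-2^{-L}\bigr)+\frac{1-2^{1-L}}{2(1+c)}.
\]
The limit exceeds $1$ when $L$ is large. For such $L$ and large $K$, we obtain $\mFDR_1(q)>q\ge1.93\,q/c$.

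\end{document}
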